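# DOES A SMALLER LLR ERROR HELP AT EVERY THRESHOLD?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selecting a checkpoint for a learned log-likelihood ratio (LLR) test means comparing scores that are all imperfect. A recent theorem orders such scores by an oracle error (SINE) and, in reverse, by an area under the CUSUM operating curve (NITA). It requires centered noise that is independent of the LLR and has exponential moments, and it applies only beyond a threshold that depends on the pair being compared. We show that the ordering is exact. For i.i.d. data and any square-integrable score error, shrinking the error never increases the detection delay at any false-alarm level. The error may be biased, discrete, or a function of the observation. SINE and NITA are therefore oppositely ordered along every error direction and on every evaluation box, including the full box, when the sweep includes all real thresholds and randomizes ties. Under density conditions, we identify the equality case and prove that the actual NITA loss is locally proportional to squared SINE. For the SPRT with atomless scores, shrinking the error weakly improves both error probabilities and both mean sample sizes at once. Counterexamples show that a common error direction, independence over time, and randomization at ties cannot be dropped.

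## 1 INTRODUCTION

The Cumulative Sum (CUSUM) rule for quickest changepoint detection (QCD) and the Sequential Probability Ratio Test (SPRT) add one score per observation and stop at a threshold (Page, 1954; Wald, 1945). When the score is the true log-likelihood ratio (LLR), both are exactly optimal (Moustakides, 1986; Wald & Wolfowitz, 1948). These theorems rank the true LLR above its competitors. Checkpoint selection needs a comparison between two competitors.

Anonymous (2026) formulates this comparison through the *Scale-Invariant Normalized Error* (SINE) and the *Normalized Integrated Tradeoff Area* (NITA). Its main result, Theorem 3.6, concerns scores $\lambda+\sigma\xi$, where $\lambda$ is the LLR and $\xi$ is centered independent noise with exponential moments. Assuming large-threshold expansions, it shows that smaller SINE gives larger NITA on sufficiently remote boxes. That paper leaves open the ordering at finite thresholds, on the full box, and under weaker noise conditions.

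Other analyses of mismatched CUSUM scores give large-threshold approximations (Cooper & Meyn, 2024; Itkin, 2026) or one-sided bounds (Zabolotnii, 2026). Neither kind of result decides which of two nearby scores is better at a given false-alarm level. This leads to our question:

*Does reducing the score error improve a calibrated sequential test at every operating point?*

We prove that it does. A small change of score alters an alarm only when some window of observations has a sum exactly at the threshold. On such a window, more accumulated error means less accumulated LLR. The change of measure therefore makes the error push harder toward false alarms than toward correct ones. We turn this observation into an exact derivative formula with a definite sign.

For a single thresholded observation, the corresponding comparison is due to Lagziel & Lehrer (2022, Lemma 2) and, with arbitrary dependence, Lu & Smits (2026, Proposition 1). Our results are sequential counterparts of theirs. Appendix D gives further attribution.

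## 2 CALIBRATED SEQUENTIAL TESTS WITH AN IMPERFECT SCORE

**Data stream and scores.** Observations are i.i.d. under $P_0$ (no change) and under $P_1$ (immediate change). The two observation laws are distinct and mutually absolutely continuous, with one-step LLR $\lambda_t$. The learned score is
$$g_{\sigma,t}=\lambda_t+\sigma\xi_t,\qquad \sigma\ge0 .$$
A positive factor in front of $\lambda_t$ can be absorbed into $\sigma$ and the thresholds.

A *window* is a nonempty interval $I$ of times. We write $\Lambda_I$, $\Xi_I$ and $G_I=\Lambda_I+\sigma\Xi_I$ for the sums of $\lambda_t$, $\xi_t$ and $g_{\sigma,t}$ over $I$. For $I=[n]=\{1,\dots,n\}$ we write $\Lambda_n,\Xi_n,S_n$.

**The CUSUM rule** uses
$$W_0=0,\qquad W_n=\max\{W_{n-1},0\}+g_{\sigma,n}=\max_{1\le s\le n}G_{[s,n]} .$$
For $h\in\mathbb R$ and $q\in[0,1]$, the rule $\tau_\sigma(h,q)$ stops when $W_n>h$. When $W_n=h$, it stops with probability $q$, using an independent coin. Its operating point is $(\mathrm{ADD}_1,\mathrm{ARL})=(\mathbb E_1\tau-1,\mathbb E_0\tau)$.

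We call this family the *complete sweep*. The *Page sweep* is the subfamily $h>0$, $q=1$, which is the one used in Anonymous (2026). Negative thresholds give Shewhart rules, which cover the shortest delays. A level $\sigma$ is *admissible* if $P_0(g_\sigma>0)>0$, so that positive thresholds can be reached.

**Threshold calibration.** For admissible $\sigma$ and $a>1$, the complete sweep contains an almost surely unique rule with ARL $a$. Let $D_\sigma(a)$ be its value of $\mathbb E_1\tau$. Then $D_\sigma$ is an increasing bijection of $(1,\infty)$ (Lemma A.1). The best ARL at delay budget $x>0$ is
$$y_\sigma(x)=D_\sigma^{-1}(1+x). \tag{1}$$

**The SPRT** with thresholds $z_-\le z_+$ stops at the first $n\ge1$ with $S_n\notin(z_-,z_+)$. It decides 1 if $S_n\ge z_+$, and 0 otherwise. We include the constant one-step tests $z_-=z_+=\pm\infty$. Its characteristics are $\alpha=P_0(\text{decide }1)$, $\beta=P_1(\text{decide }0)$ and $T_i=\mathbb E_i\tau$.

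## 3 THEORY

### 3.1 Oracle error and observable surrogate

Both definitions below are from Anonymous (2026). Fix any horizon $T$ and validation law $Q_{\rm val}$. Regard $\boldsymbol\Lambda=(\Lambda_t)_{t\le T}$ and $\boldsymbol\eta=(\Xi_t)_{t\le T}$ as elements of $L^2(Q_{\rm val};\mathbb R^T)$. In statements about SINE, we assume that they belong to this space and are linearly independent. Write $\boldsymbol\eta=c\boldsymbol\Lambda+\boldsymbol\eta_\perp$ with $\boldsymbol\eta_\perp\perp\boldsymbol\Lambda$.

**Definition 3.1 (SINE).**
$$\mathrm{SINE}(\sigma)=\min_{s\ge0}\frac{\|\boldsymbol\Lambda+\sigma\boldsymbol\eta-s\boldsymbol\Lambda\|}{\|\boldsymbol\Lambda+\sigma\boldsymbol\eta\|}.$$

**Definition 3.2 (NITA).** On a box $[x_0,X^*]\times[0,Y^*]$ shared by all scores, with $0\le x_0<X^*$ and $Y^*>0$,
$$\mathrm{NITA}(\sigma)=\frac1{(X^*-x_0)Y^*}\int_{x_0}^{X^*}\min\{y_\sigma(x),Y^*\}\,dx .$$
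The box is *full* if $x_0=0$. It is *non-saturated* if $Y^*\ge y_\sigma(X^*)$ for the compared scores.

### 3.2 Main theorem: binary i.i.d. QCD at every threshold

**Assumption 3.3 (Arbitrary error direction).** Under each regime, the pairs $(\lambda_t,\xi_t)$ are i.i.d. and $\mathbb E_i\xi^2<\infty$. The two laws of a pair satisfy $dP_1=e^{\lambda}dP_0$.

The last condition says only that $\lambda$ is the true LLR. It holds whenever $\xi_t$ is computed from the current observation and from auxiliary randomness that does not depend on the regime. The independent-noise family of Anonymous (2026) is a special case, in which every $\sigma$ is admissible.

**Theorem 3.4 (Exact SINE–NITA antitone).** *Under Assumption 3.3, let $0\le\sigma_1<\sigma_2$ be admissible.*

(1) ***Projective error grows along every direction.*** *We have*
$$\mathrm{SINE}(\sigma)^2=\frac{\sigma^2\|\boldsymbol\eta_\perp\|^2}{\max\{1+c\sigma,0\}^2\|\boldsymbol\Lambda\|^2+\sigma^2\|\boldsymbol\eta_\perp\|^2}. \tag{2}$$
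*This is nondecreasing in $\sigma$, and strictly increasing while it is below one.*

(2) ***The whole operating curves are ordered.***
$$D_{\sigma_1}(a)\le D_{\sigma_2}(a)\quad\text{for all }a>1. \tag{3}$$
*Equivalently, $y_{\sigma_1}(x)\ge y_{\sigma_2}(x)$ for all $x>0$.*

(3) ***Equality and strictness.***

* *(a) Suppose that $\sigma_1>0$ and that the scores $g_\sigma$, $\sigma\in[\sigma_1,\sigma_2]$, have uniformly bounded densities under $P_0$. Equality holds in (3) at a given $a$ if and only if the two calibrated stopping times coincide almost surely.*
* *(b) Suppose that the conditional law of $\xi$ given $\lambda$ has a positive density bounded by a constant. Then (3) is strict for all $0\le\sigma_1<\sigma_2$ and all $a>1$.*

(4) ***NITA is antitone to SINE on every box.*** *On any box, including a full box, $\mathrm{NITA}(\sigma_1)\ge\mathrm{NITA}(\sigma_2)$. For any admissible $\sigma,\sigma'$,*
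$$\mathrm{SINE}(\sigma)<\mathrm{SINE}(\sigma')\ \Longrightarrow\ \mathrm{NITA}(\sigma)\ge\mathrm{NITA}(\sigma').$$
*Under (3b), if the box is non-saturated and both SINE values are below one, then*
$$\mathrm{SINE}(\sigma)<\mathrm{SINE}(\sigma')\iff \mathrm{NITA}(\sigma)>\mathrm{NITA}(\sigma').$$

**Proof sketch.** Suppose first that $(\lambda,\xi)$ has a well-behaved density, and let $A_i(\sigma,h)=\mathbb E_i\tau_\sigma(h,1)$. Splitting a path at its maximal window gives $\partial_\sigma A_i=-m_i\,\partial_hA_i$. Here $m_i$ is the mean accumulated error, under $P_i$, on an excursion that ends exactly at $h$. On such an excursion the likelihood ratio is $e^{h-\sigma\Xi}$, which decreases in $\Xi$. Hence $m_1\le m_0$. Holding ARL fixed forces $dh/d\sigma=m_0$, so
$$\frac{d}{d\sigma}D_\sigma(a)=(m_0-m_1)\,\partial_hA_1\ge0 . \tag{4}$$
General laws follow by smoothing. Atoms can make the curve discontinuous in $\sigma$, and we show that each such jump has the correct sign. Appendices C.1–C.3 give the complete proof.

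Call the pair $(\lambda,\xi)$ *regular* if its densities $p_0,p_1$ on $\mathbb R^2$ are positive and continuous, and
$$p_i(\ell,v)\le\bar p(v)\quad\text{for some }\bar p\text{ with }\int(1+v^2)\,\bar p(v)\,dv<\infty .$$
A Gaussian LLR with independent Gaussian noise is an example.

**Corollary 3.5 (Local quadratic loss of the actual NITA).** *Let the pair be regular, and fix a box with $x_0>0$ and $Y^*\ge y_0(X^*)$. As $\sigma\downarrow0$,*
$$\mathrm{NITA}(0)-\mathrm{NITA}(\sigma)=c_N\,\mathrm{SINE}(\sigma)^2+o\big(\mathrm{SINE}(\sigma)^2\big),$$
*where $c_N>0$ is given by (17).*

Anonymous (2026, Corollary 3.7 and Appendix B.5) obtains such an expansion for the asymptotic slope and for an idealized exponential curve. Corollary 3.5 concerns the true CUSUM curve on a fixed box.

### 3.3 Practical sweeps: positive thresholds without randomization

Let $y_\sigma^+$ and $\mathrm{NITA}^+$ be the envelope and area of the Page sweep, with $y_\sigma^+(x)=0$ if no rule meets the delay budget $x$. Put
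$$x_\sigma=P_1(g_\sigma\le0)/P_1(g_\sigma>0),$$
the infimum of the delays in that sweep.

**Corollary 3.6 (Page sweep).** *In Theorem 3.4, suppose that $g_{\sigma_1}$ is atomless. Then $\mathrm{NITA}^+(\sigma_1)\ge\mathrm{NITA}^+(\sigma_2)$ on every box with $x_0\ge x_{\sigma_1}$. If $g_{\sigma_2}$ is also atomless, the inequality holds on all boxes if and only if $P_1(g_{\sigma_1}>0)\ge P_1(g_{\sigma_2}>0)$.*

Cantelli's inequality gives $x_\sigma\le\mathrm{Var}_1(g_\sigma)/(\mathbb E_1g_\sigma)^2$ when the mean is positive and the variance is finite. For atomless scores with centered independent noise and $\sigma\le\bar\sigma$, the single cutoff
$$x_0=\frac{\mathrm{Var}_1\lambda+\bar\sigma^2\,\mathrm{Var}\,\xi}{(\mathbb E_1\lambda)^2}$$
therefore serves all pairs.

The strict high-threshold conclusion of Anonymous (2026) also extends to arbitrary directions, with or without atoms. Define
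$$\kappa(\sigma)=\sup\{\kappa\ge0:\mathbb E_0e^{\kappa g_\sigma}\le1\},\qquad \mathcal E(\sigma)=\kappa(\sigma)\,\mathbb E_1g_\sigma .$$
That paper assumes the classical expansions
$$\log\mathrm{ARL}=\kappa(\sigma)h+O(1),\qquad \mathrm{ADD}_1=h/\mathbb E_1g_\sigma+O(1),\qquad h\to\infty, \tag{5}$$
which give $\log y^+_\sigma(x)=\mathcal E(\sigma)x+O(1)$.

**Proposition 3.7 (Strict slope ordering).** *Under Assumption 3.3, suppose that $\mathbb E_1\lambda<\infty$, that $\xi$ is not a multiple of $\lambda$, and that $\mathcal E(\sigma_2)>0$. Then $\mathcal E(\sigma_1)>\mathcal E(\sigma_2)$ for $0\le\sigma_1<\sigma_2$. If (5) holds for both scores, $y^+_{\sigma_1}(x)>y^+_{\sigma_2}(x)$ for all large $x$.*

### 3.4 Beyond QCD: the binary SPRT

**Theorem 3.8 (Simultaneous SPRT dominance).** *Under Assumption 3.3, let $0\le\sigma_1<\sigma_2$, and let $g_{\sigma_1}$ and $g_{\sigma_2}$ be atomless. For every SPRT based on $g_{\sigma_2}$, there is an SPRT based on $g_{\sigma_1}$ for which none of $\alpha,\beta,T_0,T_1$ is larger.*

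Consequently, when both thresholds are swept, the speed–accuracy envelopes are ordered for every class prior. So is their NITA on every box. The thresholds of the dominating test need not be symmetric or have opposite signs.

## 4 COUNTEREXAMPLES

The following examples mark the limits of Theorem 3.4. In the first two, $\lambda\sim\mathcal N(-1,2)$ under $P_0$ and $\lambda\sim\mathcal N(1,2)$ under $P_1$. We use (5), which holds for i.i.d. increments with a density, all exponential moments, and $\mathbb E_0g<0<\mathbb E_1g$ (Siegmund, 1985). All noises are independent of the observations.

**Can SINE compare different error directions?** Not in general. Standard normal noise and uniform $\pm1$ noise give the same function $\mathrm{SINE}(\sigma)$ and the same drift. Their roots $\kappa$ solve, respectively,
$$\kappa^2-\kappa+\tfrac12\sigma^2\kappa^2=0,\qquad \kappa^2-\kappa+\log\cosh(\sigma\kappa)=0 .$$
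Since $\log\cosh s<s^2/2$ for $s\ne0$, the second root is larger when $\sigma>0$. It remains larger after a slight increase of the second noise level. The second score then has larger SINE and a higher Page envelope at all large delays.

**Can the noise depend on its past?** Not arbitrarily. Let $\xi_t=\xi_1$ for all $t$, with $\xi_1$ uniform on $\pm1$, and take $\sigma=1/2$. Given $\xi_1$, the root and post-change drift are $(3/2,1/2)$ or $(1/2,3/2)$. Averaging gives $\log\mathrm{ARL}=3h/2+O(1)$ and $\mathrm{ADD}_1=4h/3+O(1)$. The slope is $9/8$, whereas the true LLR has slope $1$. This does not contradict Moustakides (1986), because $\mathrm{ADD}_1$ is no longer a worst-case delay here.

**Is randomization at ties needed?** Yes. Let $\lambda=\pm1$ with $P_0(\lambda=1)=1/(1+e)$, and let $\xi$ be standard normal. The step function $y_0^+$ lies strictly below the strictly increasing function $y_0$ outside a discrete set. For $\sigma>0$ we have $x_\sigma\le1$, so $y_\sigma^+=y_\sigma$ on $(1,\infty)$. Lemma B.4 with $\varepsilon_k=0$ gives $y_\sigma\to y_0$ as $\sigma\downarrow0$.

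Thus, on any fixed non-saturated box with $x_0\ge1$, we have $\mathrm{NITA}^+(\sigma)>\mathrm{NITA}^+(0)$ for all small $\sigma>0$. Without randomization, no single high-threshold box orders this independent-noise family.

## 5 CONCLUSION

Along any fixed error direction, the SINE–NITA ordering for binary i.i.d. QCD holds at every operating point. It needs no centering, orthogonality, exponential moments, or independence between error and LLR. The same mechanism gives simultaneous dominance for the SPRT. The results concern population operating curves and do not cover multiclass rules, dependent streams, or truncated records.

## REFERENCES

Anonymous. What to learn for sequential log-likelihood ratio tests? Under review at ICLR 2027, 2026.

P. Boroumand and A. Guillén i Fàbregas. Mismatched binary hypothesis testing: Error exponent sensitivity. *IEEE Transactions on Information Theory*, 68, 2022.

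A. Cooper and S. Meyn. Quickest change detection using mismatched CUSUM. arXiv:2409.07948, 2024 (revised 2026).

E. Ekström and J. Vaicenavicius. Monotonicity and robustness in Wiener disorder detection. arXiv:1710.10821, 2017.

M. C. Fu and J.-Q. Hu. Efficient design and sensitivity analysis of control charts using Monte Carlo simulation. *Management Science*, 45(3), 1999.

I. Itkin. Quickest detection of hallucination onset: Delay bounds and learned CUSUM statistics. arXiv:2606.12476, 2026.

D. Lagziel and E. Lehrer. Screening dominance: A comparison of noisy signals. *American Economic Journal: Microeconomics*, 14(4):1–24, 2022.

Y. Lu and J. Smits. Decision noise in threshold selection. arXiv:2610.11089, 2026.

G. V. Moustakides. Optimal stopping times for detecting changes in distributions. *Annals of Statistics*, 14:1379–1387, 1986.

E. S. Page. Continuous inspection schemes. *Biometrika*, 41:100–115, 1954.

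W. L. Ruzzo and M. Tompa. A linear time algorithm for finding all maximal scoring subsequences. In *ISMB*, 1999.

D. Siegmund. *Sequential Analysis: Tests and Confidence Intervals*. Springer, 1985.

S. Uryasev. Derivatives of probability functions and some applications. *Annals of Operations Research*, 56:287–311, 1995.

A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 16:117–186, 1945.

A. Wald and J. Wolfowitz. Optimum character of the sequential probability ratio test. *Annals of Mathematical Statistics*, 19:326–339, 1948.

S. Zabolotnii. Generalized stochastic approximation of the log-likelihood ratio for robust sequential change-point detection. arXiv:2605.23419, 2026.

# APPENDIX

## A MATHEMATICAL FOUNDATIONS

### A.1 Tail bound and calibration

Suppose that i.i.d. increments satisfy $P(g>c_0)\ge c_0>0$. A sufficiently long run of increments above $c_0$ produces a window sum above any given $L$. Splitting time into blocks gives
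$$P(G_I\le L\text{ for all windows }I\subset[n])\le C\theta^n, \tag{6}$$
where $C<\infty$ and $\theta<1$ depend only on $c_0$ and $L$.

**Lemma A.1 (Calibration).** *For admissible $\sigma$, each $a>1$ is the ARL of an almost surely unique rule in the complete sweep. The map $D_\sigma$ is a continuous, strictly increasing bijection of $(1,\infty)$.*

*Proof.* Realize the coins as $\{U_n\le q\}$, with common uniform variables $U_n$. The rules are then totally ordered pathwise. Almost surely, $\tau(h',1)$ tends to $\tau(h,1)$ as $h'\uparrow h$ and to $\tau(h,0)$ as $h'\downarrow h$. By (6), these limits pass to expectations, and $\mathbb E_i\tau(h,q)$ is continuous in $q$.

Also, $\mathbb E_i\tau\le1/P_i(g_\sigma>h)\to1$ as $h\to-\infty$, and $\mathbb E_i\tau\to\infty$ as $h\to\infty$. So each $\mathbb E_i\tau$ takes every value in $(1,\infty)$.

Two ordered rules with the same mean under one regime coincide almost surely under it. They then coincide under the other regime, since the laws are equivalent on finite horizons. This gives a strictly increasing bijection, which is necessarily continuous. □

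### A.2 Smoothing

Adjoin standard normal variables $Z_t,Z_t'$, independent of everything else under both regimes. Put
$$\lambda^\varepsilon=\lambda+\varepsilon Z-\varepsilon^2/2,\qquad \xi^\varepsilon=\xi+\varepsilon Z'.$$
Let $P_0^\varepsilon=P_0$, and let $P_1^\varepsilon$ have one-step likelihood ratio $e^{\lambda^\varepsilon}$ with respect to $P_0$. It differs from $P_1$ only in giving $Z$ mean $\varepsilon$. Hence $(\lambda,\xi)$ keeps its $P_1$ law, and $P_1^\varepsilon\to P_1$ in total variation on each finite horizon.

For $\varepsilon>0$, the smoothed pair satisfies Assumption 3.3 and is regular. One can take $\bar p(v)=\phi_\varepsilon(0)\sum_i\mathbb E_i\phi_\varepsilon(v-\xi)$, where $\phi_\varepsilon$ is the $\mathcal N(0,\varepsilon^2)$ density.

### A.3 Boundary measures

Let the pair be regular, and let $Y$ be a function of the first $n$ pairs. For $I\subset[n]$, the symbol $\mathbb E_i[Y\delta(G_I-z)]$ denotes an ordinary integral. In $Y\prod_{t\le n}p_i(\ell_t,v_t)$, replace the last $\ell$-coordinate of $I$ by the value that makes $G_I=z$, and integrate over the other coordinates.

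For an interval $(z_-,z_+)$, possibly empty, and a point $z$, define measures on $\mathbb R$ by
$$\nu_i^z[F]=\sum_{n\ge1}\mathbb E_i\Big[F(\Xi_n)\,\delta(S_n-z)\,\mathbf 1\{z_-<S_j<z_+,\ 1\le j<n\}\Big]. \tag{7}$$
We use $v$ for the integration variable and set $m_i^z=\nu_i^z[v]/\nu_i^z[1]$. For CUSUM we take $z_-=0$ and $z_+=z=h$, and omit the superscript.

## B SUPPLEMENTARY THEORETICAL MATERIALS

The first three lemmas concern regular pairs. The fourth removes regularity.

**Lemma B.1 (Differentiating window constraints).** *Let $I_1,\dots,I_r\subset[n]$ be distinct windows, and let $\varphi$ be a bounded continuous function of the first $n$ pairs. Then*
$$\Phi(\sigma,z_1,\dots,z_r)=\mathbb E_i\Big[\varphi\prod_j\mathbf 1\{G_{I_j}<z_j\}\Big]$$
*is $C^1$ on $\mathbb R^{r+1}$. With $\Pi_j=\prod_{j'\ne j}\mathbf 1\{G_{I_{j'}}<z_{j'}\}$,*
$$\partial_{z_j}\Phi=\mathbb E_i[\varphi\,\Pi_j\,\delta(G_{I_j}-z_j)],\qquad 
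\partial_\sigma\Phi=-\sum_j\mathbb E_i[\varphi\,\Xi_{I_j}\Pi_j\,\delta(G_{I_j}-z_j)] .$$

**Lemma B.2 (The boundary inequality).** *For $F(v)=1,v,v^2$, the series (7) converges locally uniformly and is continuous in $(\sigma,z_-,z_+,z)$. Moreover, $\nu_i^z[1]>0$, and for $\sigma\ge0$,*
$$\Gamma:=\nu_1^z[1]\,(m_0^z-m_1^z)=e^z\,\nu_0^z\big[(m_0^z-v)(e^{-\sigma v}-e^{-\sigma m_0^z})\big]\ge0 . \tag{8}$$

**Lemma B.3 (Run-length derivatives).** *There are numbers $b_i=b_i(\sigma,h)\in[1,A_i]$ such that, for all measurable $F\ge0$,*
$$\sum_{n\ge1}\sum_{I\subset[n]}\mathbb E_i\Big[F(\Xi_I)\,\delta(G_I-h)\prod_{J\subset[n],\,J\ne I}\mathbf 1\{G_J<h\}\Big]=b_i^2\,\nu_i[F], \tag{9}$$
*where $I,J$ range over windows. The functions $A_i$ are $C^1$, with*
$$\partial_hA_i=b_i^2\,\nu_i[1]>0,\qquad \partial_\sigma A_i=-m_i\,\partial_hA_i . \tag{10}$$

**Lemma B.4 (One-sided limits at ties).** *Under Assumption 3.3, fix an admissible $\sigma$ and $a>1$. Let $\gamma_k\to0$ be nonzero and of constant sign, and let $0\le\varepsilon_k=o(|\gamma_k|)$. Let $\tau_k$ be a CUSUM rule with score*
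$$g^k=\lambda^{\varepsilon_k}+(\sigma+\gamma_k)\xi^{\varepsilon_k},$$
*threshold $h_k$, $q=1$, and ARL $a$. Let $d_k$ be its mean under $P_1^{\varepsilon_k}$. Then*
$$\liminf_k d_k\ge D_\sigma(a)\ \text{ if }\gamma_k>0,\qquad \limsup_k d_k\le D_\sigma(a)\ \text{ if }\gamma_k<0 .$$
*If $\sigma=0$, then $d_k\to D_0(a)$. The thresholds $h_k$ are bounded, and each limit point is the threshold of a $g_\sigma$ rule with ARL $a$.*

## C PROOFS

### C.1 Proofs for regular pairs

*Proof of Lemma B.1.* For a fixed sample, the product of indicators is a tensor product of step functions in the variables $z_j-\Lambda_{I_j}-\sigma\Xi_{I_j}$. Its distributional derivative in $z_j$ is $\Pi_j\,\delta(G_{I_j}-z_j)$. Its derivative in $\sigma$ is the sum of these with weights $-\Xi_{I_j}$.

Pair these identities with a test function and take expectations. Then change variables from the last $\ell$-coordinate of $I_j$ to $z_j$, which has Jacobian one. By Fubini's theorem, the stated formulas are the distributional derivatives of $\Phi$.

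It remains to check that they are continuous. After substituting $G_{I_j}=z_j$, every other $G_{I_{j'}}$ is a nonconstant affine function of the remaining $\ell$-coordinates, because the windows are distinct. At each parameter value, the integrand is therefore continuous in the parameters almost everywhere. If $t=\max I_j$, it is dominated by the integrable function
$$\|\varphi\|_\infty\Big(1+\sum_s|v_s|\Big)\bar p(v_t)\prod_{s\ne t}p_i(\ell_s,v_s).$$
Dominated convergence gives continuity of the derivatives, and likewise of $\Phi$. A continuous function with continuous distributional derivatives is $C^1$. □

*Proof of Lemma B.2.* Each term of (7) is continuous by the preceding argument, now using $\int v^2\bar p<\infty$.

On the event $E_n=\{z_-<S_j<z_+,\ j<n\}$, all window sums in $[n-1]$ are at most $|z_-|+|z_+|$. For $s<n$, apply (6) separately before and after time $s$. Independence gives $\mathbb E_i[\xi_s^2;E_n]\le C\theta^n$, locally uniformly in the parameters. Integrating out the last coordinate and using Cauchy–Schwarz gives
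$$\mathbb E_i[(1+\Xi_n^2)\,\delta(S_n-z)\mathbf 1_{E_n}]\le C\,\mathbb E_i[1+\Xi_{n-1}^2;E_n]\le C'n^2\theta^n . \tag{11}$$
This proves locally uniform convergence. The first term of $\nu_i^z[1]$ is $\int p_i(z-\sigma v,v)\,dv>0$.

On $\{S_n=z\}$, the ratio of the two product densities is $e^{\Lambda_n}=e^{z-\sigma\Xi_n}$. Hence
$$\nu_1^z(dv)=e^{z-\sigma v}\,\nu_0^z(dv). \tag{12}$$
Since $\Gamma=\nu_1^z[m_0^z-v]$ and $\nu_0^z[m_0^z-v]=0$, the identity in (8) follows. Its integrand is nonnegative. □

*Proof of Lemma B.3.* Fix $I\subset[n]$ with $G_I=h$. We claim that all other windows have sum below $h$ if and only if the following hold:

1. In the block before $I$, every window has sum below $h$ and every nonempty suffix has negative sum.
2. Every nonempty proper prefix of $I$ has sum in $(0,h)$.
3. In the block after $I$, every window has sum below $h$ and every nonempty prefix has negative sum.

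Necessity follows by extending or shortening $I$ at one end. For sufficiency, conditions 1 and 3 cover the windows disjoint from $I$. Any other window $J\ne I$ arises from $I$ by removing a piece with positive sum, or adding a piece with negative sum, at one or both ends. Thus $G_J<h$.

The three conditions involve independent blocks. Let $b_i$ be the sum, over block lengths $j\ge0$, of the probability of condition 1. The term $j=0$ equals one, and term $j$ is at most $P_i(\tau>j)$. So $1\le b_i\le A_i$. By time reversal, condition 3 gives the same sum. Summing condition 2 over the length of $I$ gives $\nu_i[F]$. This proves (9).

Now write
$$A_i=1+\sum_{n\ge1}P_i(G_I<h\text{ for all }I\subset[n])$$
and differentiate each term by Lemma B.1. The factorization, (6) and (11) show that the differentiated series converge locally uniformly. Applying (9) to $1$ and to the positive and negative parts of $v$ gives (10). □

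By (10) and the implicit function theorem, the solution $h(\sigma)$ of $A_0(\sigma,h)=a$ is $C^1$, with $h'=m_0$. For regular pairs, we therefore obtain (4) in the form
$$\frac d{d\sigma}D_\sigma(a)=\partial_\sigma A_1+m_0\,\partial_hA_1=b_1^2\,\Gamma\ \ge\ \Gamma\ \ge\ 0 . \tag{13}$$

### C.2 Proof of Lemma B.4

Write $\mathbb E_i^k$ for expectation under $P_i^{\varepsilon_k}$. The symbols $S_n,W_n$ refer to $g=g_\sigma$, and $S_n^k$ refers to $g^k$. Almost surely,
$$(g_t^k-g_t)/\gamma_k\to\xi_t . \tag{14}$$

*Step 1: compactness.* If $h_k\to-\infty$ along a subsequence, then $\mathbb E_0\tau_k\le1/P_0(g^k\ge h_k)\to1$. If $h_k\to\infty$, then $\tau_k\to\infty$ almost surely. Both contradict $\mathbb E_0\tau_k=a$, so $(h_k)$ is bounded.

By admissibility and (6), for large $k$ the times $\tau_k$ have uniform geometric tails under $P_0$, $P_1$ and $P_1^{\varepsilon_k}$. It suffices to treat subsequences along which $d_k$ converges, $h_k\to h$, and
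$$r_k:=(h_k-h)/\gamma_k\to r\in[-\infty,\infty].$$

Let $N=N_k$ be the first $n\ge1$ with $S_n^k\ge h_k$ or $S_n^k\le0$, and put $\chi_n=\mathbf 1\{S_n^k\ge h_k\}$. At time $N\le\tau_k$, the rule either alarms or starts afresh. With $\pi_i^k=\mathbb E_i^k\chi_N$, regeneration gives
$$\mathbb E_i^kN=\pi_i^k\,\mathbb E_i^k\tau_k .$$
In particular, $\pi_i^k$ is bounded away from zero.

*Step 2: comparison with a coin rule.* Fix $q$ and $i$. Let $V(w)$ be the mean under $P_i$ of $\tau_\sigma(h,q)$ started from $W_0=w$, with no stopping at time zero. Then $1\le V\le V(0)<\infty$, and $V(w)=V(0)$ for $w\le0$. Set
$$\widetilde V(w)=V(w)\big(\mathbf 1\{w<h\}+(1-q)\mathbf 1\{w=h\}\big).$$
First-step analysis gives $V(w)=1+\mathbb E_i\widetilde V(\max\{w,0\}+g)$. Thus $1+\widetilde V(W_n)-V(W_{n-1})$ are bounded martingale differences under $P_i^{\varepsilon_k}$. Optional stopping gives
$$V(0)=\mathbb E_i^k\Big[N+\widetilde V(W_N)+\sum_{n=1}^{N-1}(\widetilde V-V)(W_n)\Big]. \tag{15}$$

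Consider the event that, for all $n\le N$, each strict inequality between $S_n$ and $0$ or $h$ also holds between $S_n^k$ and $0$ or $h_k$, respectively. Its probability tends to one, by (14), total variation convergence, and the uniform tails. On this event:

* $0\le S_n\le h$ for $1\le n<N$, so $W_n=S_n$ for $n\le N$;
* if $\chi_N=1$, then $S_N\ge h$;
* if $\chi_N=0$, then $S_N\le\min\{0,h\}$.

On this event, the bracket in (15) therefore equals
$$N+(1-\chi_N)V(0)-V(h)\sum_{n=1}^N\mathbf 1\{S_n=h\}(q-\chi_n).$$
Off the event, the discrepancy is at most $C(1+N)$, which is uniformly integrable. Taking expectations yields
$$\pi_i^k\big(\mathbb E_i^k\tau_k-\mathbb E_i\tau_\sigma(h,q)\big)=V(h)\,B_i^k+o(1),\qquad 
B_i^k:=\mathbb E_i^k\sum_{n=1}^N\mathbf 1\{S_n=h\}(q-\chi_n). \tag{16}$$

*Step 3: choosing the coin.* On $\{S_n=h\}$, (14) gives
$$S_n^k-h_k=\gamma_k\big(\Xi_n-r_k+o(1)\big).$$
If $r$ is infinite, then on this event $\chi_n$ converges to a constant in $\{0,1\}$ that does not depend on $n$ or the sample. Take $q$ equal to that constant. Then $B_0^k\to0$ and $B_1^k\to0$.

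Suppose that $r$ is finite. We have $B_0^k=qt_k-s_k$, where $0\le s_k\le t_k\le\mathbb E_0N$ do not depend on $q$. Along a further subsequence, we can therefore choose $q\in[0,1]$ with $B_0^k\to0$. Replacing $P_1^{\varepsilon_k}$ by $P_1$ changes $B_1^k$ by $o(1)$. Changing measure term by term gives
$$B_1^k-e^{h-\sigma r}B_0^k=\sum_{n\ge1}\mathbb E_0\Big[\mathbf 1\{n\le N,\ S_n=h\}\,e^h(e^{-\sigma\Xi_n}-e^{-\sigma r})(q-\chi_n)\Big]+o(1).$$

Let $\gamma_k>0$. On $\{S_n=h\}$, eventually $\chi_n=1$ if $\Xi_n>r$, and $\chi_n=0$ if $\Xi_n<r$. Each integrand is thus eventually nonnegative, almost surely. Its absolute value is at most $\mathbf 1\{n\le N\}(e^{\Lambda_n}+e^{h-\sigma r})$. Dominated convergence for the negative parts, with the uniform tails, gives $\liminf B_1^k\ge0$.

If $\gamma_k<0$, the signs reverse and $\limsup B_1^k\le0$. If $\sigma=0$, the integrands vanish and $B_1^k\to0$.

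*Step 4: conclusion.* In every case, (16) with $i=0$ shows that $\tau_\sigma(h,q)$ has ARL $a$. By Lemma A.1, its post-change mean is $D_\sigma(a)$. Equation (16) with $i=1$ now gives the claimed inequalities. □

### C.3 Proof of Theorem 3.4

*Item (1).* The learned trajectory is $(1+c\sigma)\boldsymbol\Lambda+\sigma\boldsymbol\eta_\perp$. The minimizing coefficient is $\max\{1+c\sigma,0\}$, which gives (2). Monotonicity follows because $c+1/\sigma$ is strictly decreasing.

*Item (2).* Let $D^k$ refer to the smoothed pair with $\varepsilon_k=k^{-2}$. By (13), $D^k_\sigma(a)$ is nondecreasing in $\sigma$. Apply Lemma B.4 at $\sigma_1$ with $\gamma_k=1/k$, and at $\sigma_2$ with $\gamma_k=-1/k$:
$$D_{\sigma_1}(a)\le\liminf_kD^k_{\sigma_1+1/k}(a)\le\limsup_kD^k_{\sigma_2-1/k}(a)\le D_{\sigma_2}(a).$$
The ordering of the envelopes follows from (1).

*Item (3a).* Equal stopping times have equal means. Conversely, suppose that $D_{\sigma_1}(a)=D_{\sigma_2}(a)$. The last display gives
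$$\Delta_k:=D^k_{\sigma_2-1/k}(a)-D^k_{\sigma_1+1/k}(a)\to0 .$$
Let $K$ bound the score densities. It also bounds the densities of all smoothed window sums, since convolution does not increase a density bound.

Fix $n$ and a continuous, compactly supported $\varphi:\mathbb R^{2n}\to[-1,1]$. Choose $L$ such that $\Lambda_I\ge-L$ on its support for all $I\subset[n]$. In the $k$th smoothed model, let $\Psi_k(\sigma)=\mathbb E_0[\varphi\,\mathbf 1\{\tau>n\}]$. Here $\varphi$ is evaluated on the smoothed pairs, and $\tau$ has ARL $a$. Lemma B.1 and $h'=m_0$ give
$$\Psi_k'(\sigma)=\sum_{I\subset[n]}\mathbb E_0\Big[\varphi\,(m_0-\Xi_I)\,\delta(G_I-h)\prod_{J\ne I}\mathbf 1\{G_J<h\}\Big].$$

Fix $\zeta>0$. The part with $|m_0-\Xi_I|\le\zeta$ contributes at most $n^2K\zeta$ in absolute value. On the remaining part, within the support of $\varphi$,
$$e^h\,|e^{-\sigma\Xi_I}-e^{-\sigma m_0}|=e^{\Lambda_I}\,|1-e^{\sigma(\Xi_I-m_0)}|\ge e^{-L}(1-e^{-\sigma_1\zeta})=:1/C_\zeta .$$
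By (8), (9) and (13), this part contributes at most
$$C_\zeta\, b_0^2\,\Gamma\le C_\zeta\, a^2\,\frac d{d\sigma}D^k_\sigma(a).$$
Integration gives
$$|\Psi_k(\sigma_2-1/k)-\Psi_k(\sigma_1+1/k)|\le n^2K\zeta(\sigma_2-\sigma_1)+C_\zeta a^2\Delta_k .$$

Along a subsequence, Lemma B.4 shows that the endpoint thresholds converge to thresholds of the calibrated rules $\tau^{(1)},\tau^{(2)}$. The limiting scores are atomless, so the survival indicators converge almost surely. Letting $k\to\infty$ and then $\zeta\downarrow0$ gives
$$\mathbb E_0\big[\varphi\,(\mathbf 1\{\tau^{(1)}>n\}-\mathbf 1\{\tau^{(2)}>n\})\big]=0 .$$
Both indicators are almost surely functions of the first $n$ pairs. Since $\varphi$ and $n$ are arbitrary, $\tau^{(1)}=\tau^{(2)}$ almost surely.

*Item (3b).* Let $K$ bound the conditional density. For $\sigma>0$, the score $g_\sigma$ is admissible and has density at most $K/\sigma$. Suppose that equality holds in (3), and pick $\sigma\in(\sigma_1,\sigma_2)$. By items (2) and (3a), the calibrated rules at $\sigma$ and $\sigma_2$ coincide. Let $h,h_2$ be their thresholds.

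The two events of stopping at time one then agree almost surely. Positivity of the conditional density forces $(h-\lambda)/\sigma=(h_2-\lambda)/\sigma_2$ almost surely. So $\lambda$ is constant, contradicting $P_0\ne P_1$.

*Item (4).* Integrate the inequalities in items (2) and (3b), and combine them with item (1). □

### C.4 Proofs of the corollaries and the slope ordering

*Proof of Corollary 3.5.* Let $h(\sigma,x)$ solve $A_1(\sigma,h)=1+x$. It is $C^1$, with $\partial_\sigma h=m_1$. Since $y_\sigma(x)=A_0(\sigma,h(\sigma,x))$, (10) gives
$$\partial_\sigma y_\sigma(x)=-(m_0-m_1)\,\partial_hA_0 .$$
By (12),
$$\frac{m_0-m_1}{\sigma}=\frac{e^h}{\nu_1[1]}\,\nu_0\Big[(m_0-v)\frac{e^{-\sigma v}-1}{\sigma}\Big].$$
Locally in the parameters, the integrand is bounded by $C(1+v^2)(1+e^{-\sigma v})$. On the boundary, the factor $e^{-\sigma v}$ converts the $P_0$ product density into $e^{-h}$ times the $P_1$ product density. The dominations used for Lemma B.2 therefore apply.

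Hence the right side extends continuously to $\sigma=0$, jointly in $(\sigma,h)$. Its value there is $s^2(h)$, the variance of $\nu_0/\nu_0[1]$ at $(0,h)$. This variance is positive, because the first term of (7) has a positive density.

Integrate in $\sigma$, and then over the compact interval $[x_0,X^*]$. Clipping is inactive because $y_\sigma\le y_0\le Y^*$ there. By (2), $\mathrm{SINE}(\sigma)^2\sim\sigma^2\|\boldsymbol\eta_\perp\|^2/\|\boldsymbol\Lambda\|^2$. The expansion follows with
$$c_N=\frac{\|\boldsymbol\Lambda\|^2}{2\|\boldsymbol\eta_\perp\|^2(X^*-x_0)Y^*}\int_{x_0}^{X^*}\partial_hA_0\big(0,h(0,x)\big)\,s^2\big(h(0,x)\big)\,dx . \tag{17}$$
□

*Proof of Corollary 3.6.* The rule that stops at the first positive increment has delay $x_\sigma$, and no Page rule stops earlier. Thus $y_\sigma^+=0$ below $x_\sigma$. Always $y_\sigma^+\le y_\sigma$. For an atomless score, Lemma A.1 gives $y_\sigma^+=y_\sigma$ above $x_\sigma$.

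Therefore $y_{\sigma_1}^+=y_{\sigma_1}\ge y_{\sigma_2}\ge y_{\sigma_2}^+$ above $x_{\sigma_1}$, which proves the first claim. If $x_{\sigma_1}\le x_{\sigma_2}$, both Page envelopes vanish below $x_{\sigma_1}$, so every box is covered. If $x_{\sigma_2}<x_{\sigma_1}$ and $g_{\sigma_2}$ is atomless, a box over $[x_{\sigma_2},x_{\sigma_1}]$ gives $\mathrm{NITA}^+(\sigma_1)=0<\mathrm{NITA}^+(\sigma_2)$. □

*Proof of Proposition 3.7.* Put $\kappa=\kappa(\sigma_2)\in(0,\infty)$. Fatou's lemma gives $\mathbb E_0e^{\kappa g_{\sigma_2}}\le1$. The variable $Y=\kappa g_{\sigma_2}-\lambda$ is not almost surely zero, so $\mathbb E_1Y<\mathbb E_1e^Y-1\le0$. This is the known bound $\mathcal E(\sigma_2)<\mathbb E_1\lambda$.

Let $t=\sigma_1/(\sigma_1+\kappa(\sigma_2-\sigma_1))\in[0,1)$ and $s=1-t+t\kappa$. Then
$$sg_{\sigma_1}=(1-t)\lambda+t\kappa g_{\sigma_2}.$$
Convexity gives $\mathbb E_0e^{sg_{\sigma_1}}\le1$, so $\kappa(\sigma_1)\ge s$. The same identity shows that $\mathbb E_1g_{\sigma_1}>0$. Hence
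$$\mathcal E(\sigma_1)\ge(1-t)\mathbb E_1\lambda+t\,\mathcal E(\sigma_2)>\mathcal E(\sigma_2).$$
The last claim follows from (5). □

### C.5 Proof of Theorem 3.8

If the given test has $\alpha=1$ or $\beta=1$, its decision is almost surely constant, and a constant one-step test dominates it. We may thus assume $\alpha,\beta<1$, which implies finite thresholds or a test with one infinite threshold. Only finite thresholds occur among the nonconstant tests of Section 2.

*Step 1: compactness and continuity.* Suppose that a test has $\beta\le\bar\beta<1$ and $T_1\le\bar T$. For $n\ge2\bar T/(1-\bar\beta)$, Markov's inequality gives
$$P_1\big(\max_{j\le n}S_j\ge z_+\big)\ge(1-\bar\beta)/2 .$$
This bounds $z_+$ from above, uniformly over any tight family of increment laws. Bounds on $\alpha$ and $T_0$ similarly bound $z_-$ from below. Since $z_-\le z_+$, both thresholds are bounded.

Next, suppose that the noise level, smoothing level and thresholds converge to finite limits, and that the limiting score is atomless. Its partial sums almost surely avoid the limiting thresholds. So the stopping times and decisions converge almost surely. Bound (6), applied to the score or its negative, gives uniform geometric tails. With the total variation convergence in Appendix A.2, all four characteristics converge.

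*Step 2: derivatives for regular pairs.* Let $z_-<z_+$, and let $Q_i=P_i(\text{decide }1)$. Write $Q_i(z)$ and $T_i(z)$ for the test started at $S_0=z$, with at least one observation. Expand
$$T_i=1+\sum_{n\ge1}P_i(z_-<S_j<z_+,\ j\le n),\qquad 
Q_i=\sum_{n\ge1}P_i(z_-<S_j<z_+,\ j<n;\ S_n\ge z_+).$$
Each constraint is almost everywhere a linear combination of $1$ and one-sided indicators, so Lemma B.1 applies. Factor each boundary term at the time of contact. Bounds (6) and (11) justify termwise differentiation, which gives
$$\partial_{z_+}T_i=\nu_i^{z_+}[1]\,T_i(z_+),\qquad \partial_{z_-}T_i=-\nu_i^{z_-}[1]\,T_i(z_-),$$
$$\partial_{z_+}Q_i=-\nu_i^{z_+}[1]\,(1-Q_i(z_+)),\qquad \partial_{z_-}Q_i=-\nu_i^{z_-}[1]\,Q_i(z_-).$$
The $\sigma$-derivative is the sum of the same boundary terms with $\nu[1]$ replaced by $-\nu[v]$. Thus, for $R_i\in\{T_i,Q_i\}$,
$$\partial_\sigma R_i=-m_i^{z_+}\partial_{z_+}R_i-m_i^{z_-}\partial_{z_-}R_i .$$

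*Step 3: moving the thresholds.* Starting at $\sigma_2$, solve backward in $\sigma$
$$z_+'=m_0^{z_+},\qquad z_-'=m_1^{z_-} .$$
The field is continuous on $\{z_-<z_+\}$, so a maximal solution exists by Peano's theorem. Along it, Step 2 and (8) give
$$\frac{dR}{d\sigma}=(m_1^{z_-}-m_0^{z_-})\,\partial_{z_-}R\ge0\quad\text{for }R\in\{\alpha,T_0\},$$
$$\frac{dR}{d\sigma}=(m_0^{z_+}-m_1^{z_+})\,\partial_{z_+}R\ge0\quad\text{for }R\in\{\beta,T_1\}.$$
No characteristic increases as $\sigma$ decreases. By Step 1, the thresholds remain bounded.

If the solution reaches $\sigma_1$, the regular case is proved. Otherwise, along a sequence $\sigma\downarrow\sigma_*\ge\sigma_1$, both thresholds converge to one value $z_*$. By Step 1, the one-step test with rejection event $E_*=\{g_{\sigma_*}\ge z_*\}$ dominates the initial test.

If $\sigma_*>\sigma_1$, we finish with the single-crossing argument of Lagziel & Lehrer (2022). Choose $E=\{g_{\sigma_1}\ge z\}$ with $P_0(E)=P_0(E_*)$. Put $t=\sigma_1/\sigma_*$ and $\ell_*=(z-tz_*)/(1-t)$. Since $g_{\sigma_1}=(1-t)\lambda+tg_{\sigma_*}$, we have $\lambda\ge\ell_*$ on $E\setminus E_*$ and $\lambda\le\ell_*$ on $E_*\setminus E$. Hence
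$$P_1(E)-P_1(E_*)=\mathbb E_0\big[(e^\lambda-e^{\ell_*})(\mathbf 1_E-\mathbf 1_{E_*})\big]\ge0 .$$
This completes the regular case.

*Step 4: removing regularity.* Apply the regular case to $(\lambda^\varepsilon,\xi^\varepsilon)$, starting from the given thresholds at $\sigma_2$. As $\varepsilon\downarrow0$, the initial characteristics converge by Step 1. The dominating thresholds at $\sigma_1$ are then bounded. Any limit point gives the required test, again by Step 1. □

## D SUPPLEMENTARY DISCUSSION

**Relation to exact optimality.** When $\sigma_1=0$, inequality (3) is the classical optimality of the true-LLR CUSUM (Moustakides, 1986), and Theorem 3.8 is a comparison of Wald–Wolfowitz type. The new content is the case $\sigma_1>0$, where neither score need be optimal. Monotonicity in the noise level is also known for the optimal Bayes risk in Wiener disorder detection (Ekström & Vaicenavicius, 2017). Such results re-optimize the procedure for each noise level. Here the procedure keeps summing an incorrect score, and only its thresholds are recalibrated.

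**Relation to mismatch analyses.** The effective slope and its upper bound by the Kullback–Leibler divergence appear in Cooper & Meyn (2024), Itkin (2026) and Zabolotnii (2026). Proposition 3.7 is a short application of the convexity that Cooper & Meyn use for score design. Boroumand & Guillén i Fàbregas (2022) study mismatched SPRTs through error exponents. To our knowledge, these works do not give an exact ordering of two mismatched sequential tests at all operating points.

**Origin of the ingredients.** Lemma B.1 is a special case of the surface formulas for derivatives of probabilities (Uryasev, 1995). Derivatives of control-chart run lengths have been studied for simulation (Fu & Hu, 1999). The prefix and suffix description of a maximal window is familiar from maximal-segment problems (Ruzzo & Tompa, 1999), and (15) is a standard dynamic-programming identity. The single-crossing idea is that of Lagziel & Lehrer (2022) and Lu & Smits (2026).

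Our contribution is to carry that idea through a sequential rule. The factorization (9) reduces the comparison to a single window on the threshold, Lemma B.4 controls atoms, and the two-threshold flow in Appendix C.5 handles the SPRT.
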